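# A Softmax Law for $k$-Means: Recovering Gaussian Mixtures Without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-means objective is routinely used to fit Gaussian mixtures, although its minimizers are biased when the components overlap. Existing guarantees for recovering the means therefore assume separation. We show that many centers and high dimension together remove the bias. Fix any finite mixture of Gaussians with a common spherical covariance, and let the number of centers $k$ grow, with more than $k$ noise coordinates. We prove that the centers, projected onto the span of the true means, converge in distribution to the mixing measure. This holds (a) without separation, (b) for both means and weights, and (c) at every population solution that cannot be improved by relocating one center. The proof rests on a *softmax lemma*: at every local minimum, the hard assignments of $k$-means, averaged over the noise coordinates, become the soft assignments of EM at the true noise level. The lemma also shows that limits of local minima satisfy the first- and second-order conditions of the likelihood, and that all local minima recover a two-component mixture. Recovery extends to approximate global minimizers and to empirical $k$-means with polynomially many samples.

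## 1 Introduction

Clustering by $k$-means is a basic tool of unsupervised learning, and Gaussian mixtures are the standard model for analyzing it. With enough data, empirical $k$-means converges to its population optimum (Pollard, 1981). That optimum is generally not the set of true means, because assigning each point to a single center truncates the components (Bryant and Williamson, 1978). Recovery guarantees control this bias by assuming that the means are far apart (Kumar and Kannan, 2010; Lu and Zhou, 2016).

Nonconvexity is a second obstacle. The closest work to ours is that of Qian, Zhang and Chen (2020), who describe the local minima of population $k$-means when the separation is polynomial in the number of components. Such minima may place several centers on one component, place one center between several components, or leave cells almost empty. They discuss over-parameterization as a remedy, but overlapping components lie outside their analysis. This leaves the following question:

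> *Can $k$-means recover a Gaussian mixture exactly when its components are not separated?*

We answer it affirmatively, in the limit of many centers and high dimension. The objective is unchanged and uses neither the number of components nor the noise level.

**Importance of the noise coordinates.** Let $Y\sim\frac12N(-\theta,1)+\frac12N(\theta,1)$. Two symmetric centers settle at $\pm\mathbb E|Y|$, which tends to $\pm\sqrt{2/\pi}$ as $\theta\to0$. Adding centers does not help by itself. In fixed dimension $d$, optimal centers spread out with density proportional to $p^{d/(d+2)}$, where $p$ is the data density (Graf and Luschgy, 2000).

Now append $k$ independent noise coordinates and consider the centers $(\pm\theta,\sqrt{2\log k}\,e_i)$, half with each sign. The best noise score in each half is approximately a Gumbel variable. A point therefore joins the positive half with probability close to $1/(1+e^{-2\theta Y})$. This is the true posterior, so the cell means return to $\pm\theta$. We show that optimality forces this mechanism.

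**Discussion on local optimality.** First-order conditions do not force it. An optimal quantizer of $Y$, padded with zeros, is stationary in every dimension and assigns $Y$ deterministically. We use the second-order condition along a noise direction that no center occupies. It limits how fast a cell grows when its score is raised, which excludes such points.

**Summary of our contributions.** Write a data point as $(Y,Z)$ and a center as $(a_i,b_i)$, where the first block is the span of the true means.

**Informal version of Lemma 3.1.** At every local minimum with many centers in high dimension, the probability that a point is assigned to center $i$, given $Y$, is asymptotically proportional to $e^{-|Y-a_i|^2/2}$.

**Mixture recovery.** If no relocation of one center improves the cost, the $a_i$ are asymptotically distributed as the mixing measure (Theorem 4.1). Limits of arbitrary local minima are second-order stationary for the likelihood (Theorem 4.2). For two components, this already forces exact recovery (Theorem 4.3).

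**Our results in other settings.** We determine the optimal cost up to an additive $o(1)$ and prove that every solution attaining it recovers the mixture (Theorem 5.1). This needs only $d\gg(\log k)^3$ and yields a guarantee for empirical $k$-means (Theorem 5.2).

## 2 Notation and preliminaries

**Notation.** We write $\varphi$ for the standard Gaussian density in any dimension, $p_Q=Q*\varphi$, and $\Rightarrow$ for weak convergence. Fix
$$G=\sum_{\alpha=1}^K w_\alpha\delta_{\theta_\alpha}$$
with $K\ge2$ distinct means $\theta_\alpha\in\mathbb R^r$ and positive weights. The data are
$$X=(Y,Z)\in\mathbb R^r\times\mathbb R^{d-r},\qquad Y=\Theta+\xi,$$
where $\Theta\sim G$ is independent of $(\xi,Z)\sim N(0,I_d)$. After a rigid motion and a rescaling, every mixture with common spherical covariance has this form with $r\le K-1$ and $\mathbb R^r$ its top principal subspace.

For centers $\mathbf c=(c_1,\dots,c_k)$ with $c_i=(a_i,b_i)$, define
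$$f(\mathbf c)=\mathbb E\min_i|X-c_i|^2,\qquad Q_{\mathbf c}=\frac1k\sum_i\delta_{a_i}.$$
Let $J$ be the index of the center nearest to $X$, and let $p_i=\mathbb P(J=i)$. Put
$$L=\log k,\qquad u_k=L-\tfrac12\log(4\pi L).$$

All limits are taken along arbitrary sequences of configurations with $k\to\infty$, where $d$ may depend on $k$. Constants $c,C>0$ depend only on $G$.

**Definition 2.1 (Local optimality).** A configuration is *locally optimal* if each $c_i$ is a local minimizer of $f$ with the other centers fixed. It is *swap-optimal* if each $c_i$ is a global minimizer of $f$ with the other centers fixed.

Every local minimum of $f$ is locally optimal, and every global minimum is swap-optimal. Swap optimality is the stopping condition of single-swap local search (Kanungo et al., 2004), with all points allowed as candidates.

**Assumption 2.2.** The dimension satisfies $d>k+r$.

We repeatedly use the theorem of Prékopa (1973): integrating a log-concave function over some of its variables leaves a log-concave function of the others.

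## 3 Main contribution: key softmax lemma

The EM responsibilities of the equal-weight mixture with means $a_i$ are
$$\psi_i(y)=\frac{\varphi(y-a_i)}{\sum_j\varphi(y-a_j)}.$$

**Lemma 3.1 (Key softmax lemma).** *Under Assumption 2.2, locally optimal configurations satisfy $\min_i p_i\ge c/k$ for large $k$, and*
$$\mathbb E\sum_{i=1}^k\big|\mathbb P(J=i\mid Y)-\psi_i(Y)\big|\longrightarrow0.$$

**Proof sketch.** The mass of a cell under one component is jointly log-concave in the mean of that component and in an offset added to the score of the cell. The first- and second-order conditions control the corresponding derivatives, averaged over components. The resulting tangent inequality says that a center gains nothing by decorrelating from its competitors.

A second inequality, valid for arbitrary centers, says that correlation does not help a center, up to a tilt by a Gaussian barycenter. Together they force this barycenter to vanish. The scores then compete as if they were independent, which gives the softmax. Appendix B contains the proof. ∎

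**Remark 3.2.** The $k$-means objective has no temperature parameter. The temperature in $\psi_i$ is set by the variance of the noise coordinates. This equals the variance of the noise in $Y$, which is why the bias disappears.

## 4 Mixture recovery by $k$-means

Lemma 3.1 links $k$-means to the population log-likelihood $Q\mapsto\int p_G\log p_Q$. Its derivative with respect to mass placed at $a$ is the gradient function of Lindsay (1983),
$$D_Q(a)=\int\varphi(y-a)\frac{p_G(y)}{p_Q(y)}\,dy.$$

### 4.1 Recovering the mixture via swap optima

**Theorem 4.1.** *Under Assumption 2.2, swap-optimal configurations satisfy*
$$Q_{\mathbf c}\Rightarrow G\qquad\text{and}\qquad (Y,a_J)\Rightarrow(Y,\Theta).$$

**Proof.** See Appendix C.3. ∎

Thus a fraction $w_\alpha+o(1)$ of the projected centers lies within $o(1)$ of $\theta_\alpha$, however close the true means are. Moreover, the projected center assigned to a point is asymptotically a posterior sample of its component mean.

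### 4.2 The case of arbitrary local minima

**Theorem 4.2.** *Under Assumption 2.2, let the configurations be locally optimal. Then $Q_{\mathbf c}$ is tight, and every limit point $Q$ satisfies*
$$\nabla D_Q(a)=0,\qquad\nabla^2D_Q(a)\preceq0\qquad\text{for all }a\in\operatorname{supp}Q.\tag{1}$$
*Moreover, $\limsup\mathbb E|a_J-\Theta|^2\le4r$.*

**Proof.** See Appendix C.2. ∎

Condition (1) consists of the first-order test for moving an atom of $Q$ and the second-order test for splitting it. The last bound limits the merging of distant components. If the minimum separation is $\delta$, rounding $a_J$ to the nearest true mean misclassifies at most a fraction $16r/\delta^2+o(1)$ of the data.

**Theorem 4.3.** *If $K=2$, the conclusions of Theorem 4.1 hold for all locally optimal configurations, for any weights and any distance between the means.*

**Proof.** See Appendix C.4. ∎

## 5 Other applications

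### 5.1 Approximate minimizers

The second inequality in the proof of Lemma 3.1 needs no optimality. It shows that the excess $k$-means cost controls the likelihood of the projected centers. Let $\gamma_E$ be Euler's constant.

**Theorem 5.1.** *Suppose $d/(\log k)^3\to\infty$. Then*
$$\min f=\mathbb E|X|^2-2u_k-2\gamma_E-2\,\mathrm{KL}(p_G\|\varphi)+o(1).$$
*For each fixed $\varepsilon>0$, uniformly over all configurations,*
$$f(\mathbf c)-\min f\ \ge\ 2\int p_G\log\frac{p_G}{p_{Q_{\mathbf c}}+\varepsilon\varphi}-o(1).\tag{2}$$
*In particular, $f(\mathbf c)-\min f\to0$ implies $Q_{\mathbf c}\Rightarrow G$.*

**Proof.** See Appendix D.1. ∎

### 5.2 Finite samples

**Theorem 5.2.** *Suppose $d/(\log k)^3\to\infty$. Let $\hat{\mathbf c}$ minimize the empirical $k$-means cost of $n\ge(kd)^3$ independent samples. Then $Q_{\hat{\mathbf c}}\Rightarrow G$ in probability.*

**Proof.** See Appendix D.2. ∎

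## 6 Conclusion

With many centers in high dimension, $k$-means uses the noise coordinates to randomize its assignments at the temperature of the likelihood. Every swap optimum then recovers the mixing measure without separation. For two components, every local minimum does.

Several limitations remain. The results are asymptotic for a fixed mixture, and we give no rate in $k$. The statements about local optima concern the population objective. For $K\ge3$, we prove that limits of local minima satisfy (1), but we do not claim that (1) forces $Q=G$. Classifying the mixtures for which it does is a question about the likelihood alone.

## A Related work

**Local optima in clustering.** Gray and Karnin (1982) found multiple locally optimal quantizers of a Gaussian numerically. Jin et al. (2016) constructed bad local maxima of the mixture likelihood. Dasgupta and Schulman (2007) used extra centers and pruning under separation. Silva-Sánchez and Lederman (2025) showed that high dimension can trap Lloyd's algorithm when samples are scarce, whereas we consider abundant samples. The Hessian condition in (1) is the splitting criterion of deterministic annealing (Rose et al., 1990), where the temperature is imposed externally.

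**Denoising by compression.** Donoho (2002) and Weissman and Ordentlich (2005) showed that good lossy codes for long noisy sequences behave like posterior samplers when the distortion is tuned to the noise. Here the signal has fixed dimension and no distortion level is tuned.

**Techniques.** The Hessian of the $k$-means objective goes back to Pollard (1982). Our bound (4) trades a weight on a Gaussian noise coordinate for curvature in a bias. Tsikouras et al. (2025) use such an exchange at second-order stationary points of neural network risks. Comparing a convex set with a Gaussian through its barycenter, as in Lemma B.3, is related to the inequality of Szarek and Werner (1999).

## B Proof of the key lemma

We identify $\theta_\alpha$ with $(\theta_\alpha,0)$ and $b_i$ with $(0,b_i)$. Define
$$h_a(y)=a\cdot y-\tfrac12|a|^2\le\tfrac12|y|^2,\qquad h_i=h_{a_i},\qquad W=\frac1k\sum_ie^{h_i}=\frac{p_{Q_{\mathbf c}}}{\varphi},$$
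$$s_i(x)=c_i\cdot x-\tfrac12|c_i|^2=h_i(y)+b_i\cdot z-\tfrac12|b_i|^2,\qquad U=\max_is_i.$$
Then $f=\mathbb E|X|^2-2\mathbb EU$ and $\psi_i=e^{h_i}/(kW)$.

Let $\mathbb P_v=N(v,I_d)$. By Cauchy–Schwarz, every event $E$ satisfies
$$\mathbb P_v(E)\le C\,\mathbb P_{v'}(E)^{1/2},\qquad v,v'\in\{0,\theta_1,\dots,\theta_K\}.$$
We call this the *transfer inequality*.

The density of $N(-\ell,2\ell)$ at $x$ is $e^{-x}q_\ell(x)$, where $q_\ell(x)=(4\pi\ell)^{-1/2}e^{-(x-\ell)^2/4\ell}$. Uniformly over $\ell>0$, $x\ge L/2$ and $|\beta|\le2\sqrt\ell L^{1/4}$,
$$q_\ell(x-\beta)\le(1+o(1))(4\pi x)^{-1/2}.\tag{3}$$
To see this, let $\eta=L^{-1/8}$. If $\ell\ge(1-\eta)x$, the prefactor suffices. Otherwise $x-\beta-\ell\ge\eta x/2$, so $q_\ell(x-\beta)\le2/(\eta x)$. We also use that $q_\ell(x)\sim(4\pi L)^{-1/2}$ when $x$ and $\ell$ are both $L+o(\sqrt L)$.

### B.1 Optimality conditions

Locally optimal centers are distinct, since moving a duplicate strictly lowers $f$. The function $S_i=s_i-\max_{j\ne i}s_j$ is concave, and the cell of $c_i$ is $V_i=\{S_i>0\}$.

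Let $\nu_{i\alpha}$ be the measure on $\partial V_i$ with surface density $\varphi(x-\theta_\alpha)/|c_i-c_j|$ on the facet shared with cell $j$. Put $\nu_i=\sum_\alpha w_\alpha\nu_{i\alpha}$. For continuous $\chi$ of polynomial growth, the coarea formula gives
$$\frac d{dt}\Big|_{t=0}\mathbb E_{\theta_\alpha}[\chi\,1\{S_i>-t\}]=\int\chi\,d\nu_{i\alpha}.$$
The level-set integrals are continuous at $t=0$ because the bisectors bounding $V_i$ are distinct hyperplanes.

**Lemma B.1.** *Under Assumption 2.2, a locally optimal configuration satisfies, for every $i$ and every unit vector $e$,*
$$c_i=\mathbb E[X\mid V_i],\qquad\int(e\cdot(x-c_i))^2d\nu_i\le p_i,\qquad\nu_i(\mathbb R^d)\le p_i.\tag{4}$$

**Proof.** Move $c_i$ to $c_i+te$. Up to a constant, $\mathbb EU$ becomes $\mathbb E(S_i+te\cdot(X-c_i)-t^2/2)_+$. By the coarea formula, the change is
$$t\,\mathbb E[e\cdot(X-c_i)1_{V_i}]+\frac{t^2}2\Big(\int(e\cdot(x-c_i))^2d\nu_i-p_i\Big)+o(t^2).$$
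This gives the first two claims. For the third, take $e$ orthogonal to $\mathbb R^r$ and to all centers. Every facet is a cylinder in direction $e$, so the integral equals $\nu_i(\mathbb R^d)$. ∎

Define
$$p_{i\alpha}=\mathbb P_{\theta_\alpha}(V_i),\quad c_{i\alpha}=\mathbb E_{\theta_\alpha}[X\mid V_i],\quad\zeta_{i\alpha}=\frac{\nu_{i\alpha}(\mathbb R^d)}{p_{i\alpha}},\quad\omega_{i\alpha}=\frac{w_\alpha p_{i\alpha}}{p_i}.$$
By Prékopa's theorem, $\Psi_i(v,T)=\mathbb P_v(S_i>-T)$ is jointly log-concave. The tangent inequality at $(\theta_\alpha,0)$ reads
$$\log\Psi_i(v,T)\le\log p_{i\alpha}+(v-\theta_\alpha)\cdot(c_{i\alpha}-\theta_\alpha)+\zeta_{i\alpha}T.\tag{5}$$
By (4), $\sum_\alpha\omega_{i\alpha}c_{i\alpha}=c_i$ and $\sum_\alpha\omega_{i\alpha}\zeta_{i\alpha}\le1$.

### B.2 No center is wasted

**Lemma B.2.** *Under Assumption 2.2, locally optimal configurations satisfy the following for large $k$.*

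1. *$p_i\ge c/k$ and $|c_i|^2\le CL$ for all $i$.*
2. *$U-u_k$ is tight, and $\mathbb P(U<3L/4)\le Ce^{-cL}$.*
3. *$\mathbb E|a_J|^4\le C$ and $\mathbb E\big|\frac12|b_J|^2-L\big|=o(\sqrt L)$.*
4. *$\frac1k\sum_i(e^{b_i\cdot v}-1)^2\le C(e^{2|v|^2}-1)$ for all $v$.*

**Proof.** Under $\mathbb P_0$, each $s_j$ has law $N(-\ell,2\ell)$ with $\ell=|c_j|^2/2$. Hence (3) gives
$$\mathbb E_0(U-u_k)_+\le\sum_j\mathbb E_0(s_j-u_k)_+\le C.\tag{6}$$

The map $v\mapsto\mathbb E_v[X\mid V_i]$ is the gradient of a convex function, so it is monotone. It follows that $\sum_\alpha\omega_{i\alpha}\theta_\alpha\cdot(c_{i\alpha}-c_i)\ge0$. Apply (5) with $v=-c_i$ and $T>0$, average with weights $\omega_{i\alpha}$, and use $p_{i\alpha}\le Cp_i$. The result is
$$\Psi_i(-c_i,T)\le Cp_i\,e^{-|c_i|^2+T}.$$
Put $\Delta=U-s_i$. Since $d\mathbb P_{-c_i}/d\mathbb P_0=e^{-|c_i|^2-s_i}$, this says
$$\mathbb E_0\big[e^{-U}e^{\Delta-T}1\{\Delta<T\}\big]\le Cp_i.$$

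Let $\Lambda=\max_j|c_j|$ and $\sigma=1+2\Lambda$. The function $\Delta$ is $2\Lambda$-Lipschitz, so $\mathbb E_0|\Delta-\mathbb E_0\Delta|\le\sigma$. Integrate the last display against $\sigma^{-1}e^{-|T-\mathbb E_0\Delta|/\sigma}dT$, keeping only $T\in(\Delta,\Delta+1)$ on the left:
$$\mathbb E_0\exp\big(-U-|\Delta-\mathbb E_0\Delta|/\sigma\big)\le C\sigma p_i.$$
Jensen's inequality gives
$$e^{-\mathbb E_0U}\le C(1+\Lambda)p_i\qquad\text{for all }i.\tag{7}$$

The centroid condition gives $p_ie^{|c_i|^2}\le\mathbb Ee^{c_i\cdot X}\le e^{C|c_i|+|c_i|^2/2}$. For a center of norm $\Lambda$, combining this with (6) and (7) yields $\Lambda^2\le CL$. Then (6) and (7) give $p_i\ge c/k$, proving part 1.

Some cell has $p_i\le1/k$, so (7) gives $\mathbb E_0U\ge u_k-C$. With (6), we obtain $\mathbb E_0|U-u_k|\le C$. Part 2 follows from the transfer inequality and Gaussian concentration for the $\Lambda$-Lipschitz function $U$.

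Concentration and Cauchy–Schwarz also give $\mathbb E|U-u_k|^2\le CL$. Together with tightness, this implies $\mathbb E|U-u_k|=o(\sqrt L)$. Part 3 follows because $\mathbb E[U\mid J]=|c_J|^2/2$ and $a_J=\mathbb E[Y\mid J]$.

Finally, $b_J=\mathbb E[Z\mid J]$ implies $1\le\mathbb Ee^{b_J\cdot v}\le e^{|v|^2/2}$. Expanding the square and using part 1 proves part 4. ∎

### B.3 An inequality for arbitrary centers

In this subsection, the centers need only be distinct. For given $(y,u)$, define
$$\mathcal K=\{z:U(y,z)\le u\},\qquad F=\mathbb P(Z\in\mathcal K),\qquad m=\mathbb E[Z\mid Z\in\mathcal K].$$
Call $(y,u)$ *regular* if
$$|y|^2\le L/2,\qquad u\ge3L/4,\qquad F\ge e^{-\sqrt L}.$$
At a regular point, $u-h_i(y)\ge L/2$. Also $Fe^{|m|^2}\le\mathbb Ee^{m\cdot Z}$, so $|m|^2\le2\log(1/F)\le2\sqrt L$.

For $b_i\ne0$, put $\hat b_i=b_i/|b_i|$ and
$$\tau_i=\frac{u-h_i(y)}{|b_i|}+\frac{|b_i|}2,\qquad\lambda_i=\frac{\varphi(\tau_i)}{|b_i|},$$
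$$g_i(t)=\mathbb P\Big(\max_{j\ne i}s_j\le u\ \Big|\ Y=y,\ \hat b_i\cdot Z=t\Big).$$
Thus $\lambda_i$ is the conditional density of $s_i$ at $u$, and $\pi_i=\lambda_ig_i(\tau_i)$ is the density of $(U,J)$ at $(u,i)$ given $Y=y$. A center with $b_i=0$ cannot reach a regular level, and we set $\pi_i=0$ for it.

For almost every $(y,u)$, the hyperplanes $\{z:s_i(y,z)=u\}$ are distinct. The divergence theorem on $\mathcal K$ therefore gives, at almost every regular point,
$$\sum_i\pi_ib_i=-Fm.\tag{8}$$

**Lemma B.3.** *Uniformly over configurations, regular points and indices with $b_i\neq0$, writing $\mu=\hat b_i\cdot m$,*
$$\pi_i\le(1+o(1))\frac{F\,e^{h_i(y)-u+b_i\cdot m}}{\sqrt{4\pi(u-|y|^2/2)}},\tag{9}$$
$$g_i(t)\ge(1-o(1))\,e^{-\mu(\tau_i-t)}g_i(\tau_i)\qquad\text{for }\mu\le t\le\tau_i.\tag{10}$$

**Proof.** Given $Z\in\mathcal K$, the variable $\hat b_i\cdot Z$ has mean $\mu$ and density $\rho(t)\varphi(t-\mu)$, where
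$$\rho(t)=F^{-1}g_i(t)\,e^{-\mu t+\mu^2/2}\,1\{t\le\tau_i\}.$$
By Prékopa's theorem, $\rho$ is log-concave. Jensen's inequality bounds $\log\rho(\mu)$ below by the relative entropy of this law with respect to $N(\mu,1)$. Hence $\rho(\mu)\ge1$.

The function $H(v)=\int\rho(\mu+s)\varphi(s-v)\,ds$ is log-concave, with $H(0)=1$ and $H'(0)=0$. Thus $H\le1$.

Set $T=\tau_i-\mu$. Since $\tau_i\ge\sqrt{2(u-h_i)}\ge\sqrt L$, we have $T\to\infty$ uniformly. For $s\in[0,T]$, log-concavity gives $\rho(\mu+s)\ge\rho(\tau_i)^{s/T}$. Pairing $s$ with $T-s$, we get
$$1\ge H(T/2)\ge\rho(\tau_i)^{1/2}\int_{-T/2}^{T/2}\varphi.$$
Therefore $\rho(\tau_i)\le1+o(1)$.

With $\ell=|b_i|^2/2$,
$$\frac{\pi_i}F=\rho(\tau_i)\frac{\varphi(\tau_i-\mu)}{|b_i|}=\rho(\tau_i)\,e^{h_i-u+b_i\cdot m}\,q_\ell(u-h_i-b_i\cdot m),$$
so (3) gives (9). On $[\mu,\tau_i]$, we have $\rho(t)\ge\min\{1,\rho(\tau_i)\}\ge(1-o(1))\rho(\tau_i)$, which is (10). ∎

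### B.4 Proof of Lemma 3.1

The bound on $p_i$ is in Lemma B.2. For the softmax law, define
$$\Pi_{i\alpha}(t)=\Psi_i(\theta_\alpha-tb_i,\ t|b_i|^2)=\mathbb P_{\theta_\alpha}\Big(s_i(X)>\max_{j\ne i}s_j(X-tb_i)\Big).$$
This is log-concave in $t$, with $\Pi_{i\alpha}(0)=p_{i\alpha}$. Since $\theta_\alpha\perp b_i$, averaging (5) gives
$$\sum_\alpha\omega_{i\alpha}\log\frac{\Pi_{i\alpha}(1/2)}{p_{i\alpha}}\le-\frac{|b_i|^2}2+\frac{|b_i|^2}2=0.\tag{11}$$
For $b_i\ne0$, conditioning on $Y$ and $s_i$ gives
$$\Pi_{i\alpha}(t)=\iint\varphi(y-\theta_\alpha)\,\lambda_i\,g_i(\tau_i-t|b_i|)\,dy\,du.\tag{12}$$

**Step 1: The barycenter vanishes.** Let $\mathcal R$ be the event that $(Y,U)$ is regular. Since $F(Y,\cdot)$ is the conditional distribution function of $U$, we have $\mathbb P(F(Y,U)<t)\le t$. With Lemma B.2, this gives $\mathbb P(\mathcal R^c)\le Ce^{-\sqrt L}$. Put
$$\Xi=-\tfrac12\,1_{\mathcal R}\,b_J\cdot m(Y,U),\qquad\text{so that }|\Xi|\le CL^{3/4}.$$
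At regular points, $\tau_i-|b_i|/2\ge c\sqrt L\ge|m|$ for large $k$. Thus (10) and (12) imply
$$\frac{\Pi_{i\alpha}(1/2)}{p_{i\alpha}}\ge(1-o(1))\,\mathbb E[1_{\mathcal R}e^\Xi\mid J=i,\Theta=\theta_\alpha].\tag{13}$$

Let $I$ be the set of $i$ with $\mathbb P(\mathcal R^c\mid J=i,\Theta=\theta_\alpha)\le L^{-2}$ for all $\alpha$. Markov's inequality and the transfer inequality give $\mathbb P(J\notin I)\le CLe^{-\sqrt L/2}$.

For $i\in I$, Jensen's inequality bounds the logarithm of (13) below by $\mathbb E[\Xi\mid J=i,\Theta=\theta_\alpha]-o(1)$. Then (11) gives $\mathbb E[\Xi\mid J=i]\le o(1)$ uniformly on $I$, and hence $\mathbb E\Xi\le o(1)$. By (8),
$$\iint_{\text{regular}}p_G\,F|m|^2\,dy\,du=2\,\mathbb E\Xi\longrightarrow0.\tag{14}$$

**Step 2: Comparison with a product form.** Fix $M>1$ and define
$$B_M=\{|y|\le M,\ |u-u_k|\le M\},\qquad B_M'=B_M\cap\{F\ge1/M\},$$
$$\pi_i^\circ=k^{-1}F\,e^{h_i(y)-(u-u_k)}.$$
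By tightness, $\mathbb P((Y,U)\notin B_M')\le\varepsilon_M$ for all large $k$, where $\varepsilon_M\to0$ as $M\to\infty$.

On $B_M$ we have $\pi_i^\circ\le C_M/k$. On $B_M'$ we have $|m|\le C_M$, and (9) gives $\pi_i\le(1+o(1))\pi_i^\circ e^{b_i\cdot m}$. Part 4 of Lemma B.2 gives
$$\sum_i\pi_i^\circ|e^{b_i\cdot m}-1|\le C_M|m|\qquad\text{on }B_M'.$$
By (14), the integral of the right side against $p_G$ over $B_M'$ tends to zero. Hence
$$\iint_{B_M'}p_G\sum_i(\pi_i-\pi_i^\circ)_+\longrightarrow0.\tag{15}$$
Since $e^x1\{|x|>\eta\}\le C_\eta|e^x-1|$ and $M$ is arbitrary, the same estimate shows that $\Xi\to0$ in probability.

**Step 3: The product form has mass at most $1+o(1)$.** By Step 2, (13) and the transfer inequality,
$$\Pi_{J\alpha}(1/2)/p_{J\alpha}\ge1-o_{\mathbb P}(1)\qquad\text{for every }\alpha.$$
Also $\mathbb P_{\theta_\alpha}(\omega_{J\alpha}<\eta)\le\eta/w_\alpha$. By transfer, each $\omega_{J\alpha}$ is bounded away from zero in probability. Inequality (11) now forces $\Pi_{J\alpha}(1/2)/p_{J\alpha}\to1$ in probability.

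Because $p_i\ge c/k$, a set of cells with total mass $o(1)$ contains $o(k)$ indices. Thus, uniformly over all but $o(k)$ indices and all $\alpha$,
$$\Pi_{i\alpha}(1/2)\le(1+o(1))p_{i\alpha},\qquad\tfrac12|b_i|^2=L+o(\sqrt L),\qquad|a_i|\le L^{1/8}.$$

Fix such an index. Log-concavity extends the first bound to all $t\in[1/2,3/2]$. Uniformly on $B_M$,
$$\tau_i-|b_i|=o(1),\qquad\lambda_i=(1+o(1))k^{-1}e^{h_i-(u-u_k)}.$$
In (12), set $t=1-s/|b_i|$ and integrate against $\varphi(s)\,ds$ over $|s|\le|b_i|/2$. Since $0\le g_i\le1$ and $\int g_i\varphi\ge F$, we have on $B_M$
$$\int_{|s|\le|b_i|/2}g_i(\tau_i-|b_i|+s)\varphi(s)\,ds\ge F-o(1).$$
Averaging over $\alpha$ with weights $w_\alpha$ gives
$$\iint_{B_M}p_G\pi_i^\circ\le(1+o(1))p_i+o(1/k).$$
Each of the $o(k)$ remaining indices contributes at most $C_M/k$. Therefore
$$\iint_{B_M}p_G\sum_i\pi_i^\circ\le1+o(1).\tag{16}$$

**Step 4: Conclusion.** By (15) and (16), the law of $(Y,U,J)$ and the measure with density $p_G\pi_i^\circ1_{B_M}$ differ by at most $2\varepsilon_M+o(1)$ in variation norm. Define
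$$N_M(y)=\int1_{B_M}(y,u)\,F\,e^{-(u-u_k)}\,du.$$
Integrating out $u$, and then also summing over $i$, gives
$$\begin{aligned}\mathbb E\sum_i\big|\mathbb P(J=i\mid Y)-\psi_iWN_M\big|&\le2\varepsilon_M+o(1),\\ \mathbb E|1-WN_M|&\le2\varepsilon_M+o(1).\end{aligned}\tag{17}$$
The quantity in Lemma 3.1 is thus at most $4\varepsilon_M+o(1)$. Let $M\to\infty$. ∎

## C Proofs of Section 4

Throughout, Assumption 2.2 holds and the configurations are locally optimal.

### C.1 Comparing a cell with its boundary

**Lemma C.1.** *There are events $\mathcal E$ with $\mathbb P(\mathcal E)\to1$ such that the following holds uniformly in $i$ and $\alpha$. If $\chi=1$, or $\chi(y)=(e\cdot(y-a_i))_+^2$ for a unit vector $e\in\mathbb R^r$, then*
$$\int\chi\,d\nu_{i\alpha}\ge(1-o(1))\,\mathbb E_{\theta_\alpha}[\chi1_{V_i}]-2\,\mathbb E_{\theta_\alpha}[\chi1_{V_i}1_{\mathcal E^c}].$$

**Proof.** By Lemma B.2, we can choose $\eta_k\to0$ so that
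$$\mathcal E=\mathcal R\cap\big\{|b_J|^2\ge L,\ \big|\tau_J/|b_J|-1\big|\le\eta_k\big\}$$
has probability tending to one. Here $\tau_J$ is evaluated at $(Y,U)$.

The function $A(t)=\mathbb E_{\theta_\alpha}[\chi1\{S_i>-t\}]$ is nondecreasing and log-concave, with $A'(0)=\int\chi\,d\nu_{i\alpha}$. Conditioning on $u=s_i+1$ gives
$$A(1)=\iint\chi(y)\varphi(y-\theta_\alpha)\frac{\varphi(\tau_i-1/|b_i|)}{|b_i|}\,g_i(\tau_i-1/|b_i|)\,dy\,du.$$
On the triples $(y,u,i)$ defining $\mathcal E$, (10) shows that this integrand is at least $e^{1-o(1)}$ times the corresponding integrand for $A(0)$.

Let $x\in[0,1]$ be the fraction of $A(0)$ contributed by $\mathcal E$. Then
$$\frac{A'(0)}{A(0)}\ge\log\frac{A(1)}{A(0)}\ge(1+\log x)_+-o(1)\ge2x-1-o(1).\qquad∎$$

### C.2 Proof of Theorem 4.2

Lemma B.2 gives $\int|a|^4dQ_{\mathbf c}\le C$, which proves tightness. Pass to a subsequence with $Q_{\mathbf c}\Rightarrow Q$. By Lemma 3.1 and dominated convergence, $(Y,a_J)\Rightarrow(Y,A)$, where $(Y,A)$ has law
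$$p_G(y)\frac{\varphi(y-a)}{p_Q(y)}\,dy\,Q(da).\tag{18}$$

Let $\kappa\ge0$ be bounded and continuous. The centroid condition gives $\mathbb E[(Y-a_J)\kappa(a_J)]=0$. Apply Lemma C.1 to $e$ and $-e$, sum over $\alpha$ with weights $w_\alpha$, and use (4). Multiplying by $\kappa(a_i)$ and summing over $i$ gives
$$\mathbb E[(e\cdot(Y-a_J))^2\kappa(a_J)]\le\mathbb E\kappa(a_J)+o(1).$$
Fourth moments are bounded, which controls the error from $\mathcal E^c$ and lets us pass to the limit. Thus
$$\mathbb E[Y\mid A]=A,\qquad\operatorname{Cov}(Y\mid A)\preceq I.\tag{19}$$

Since $p_G/p_Q\le C_Qe^{C_Q|y|}$, the function $D_Q$ is smooth and positive. Moreover,
$$\frac{\nabla D_Q(a)}{D_Q(a)}=\mathbb E[Y-a\mid A=a],\qquad\frac{\nabla^2D_Q(a)}{D_Q(a)}=\mathbb E[(Y-a)(Y-a)^\top\mid A=a]-I.$$
So (1) holds $Q$-almost everywhere, and by continuity on the whole support.

Finally, (19) gives $\lim\mathbb E|Y-a_J|^2\le r$ along the subsequence, while $\mathbb E|Y-\Theta|^2=r$. The triangle inequality in $L^2$ gives the bound $4r$. ∎

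### C.3 Proof of Theorem 4.1

Again pass to a subsequence with $Q_{\mathbf c}\Rightarrow Q$.

**Removing a center.** Deleting $c_i$ lowers $\mathbb EU$ by $\mathbb E(S_i)_+$. Inequality (5) with $v=\theta_\alpha$ gives $\mathbb P_{\theta_\alpha}(S_i>t)\le p_{i\alpha}e^{-\zeta_{i\alpha}t}$. Hence
$$\mathbb E(S_i)_+\le\sum_\alpha w_\alpha p_{i\alpha}/\zeta_{i\alpha}.$$
Lemma C.1 with $\chi=1$, the transfer inequality and $p_i\ge c/k$ show that $\min_\alpha\zeta_{i\alpha}\ge1-o(1)$ for all but $o(k)$ indices. One of these indices has $p_i\le(1+o(1))/k$. Removing that center costs at most $(1+o(1))/k$.

**Reinserting it.** Fix $a\in\mathbb R^r$ and a unit vector $e\in\mathbb R^{d-r}$ orthogonal to all $b_j$. Insert the center $(a,\sqrt{2L}\,e)$, and call its score $s$. Given $Y$, the score $s$ is independent of $U$. The gain is therefore at least
$$\mathbb E(s-U)_+=\mathbb E\int\mathbb P(s>u\mid Y)\,F(Y,u)\,du.$$
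Uniformly on $B_M$, we have $\mathbb P(s>u\mid Y=y)\ge(1-o(1))k^{-1}e^{h_a(y)-(u-u_k)}$. Swap optimality thus gives
$$\mathbb E[e^{h_a(Y)}N_M(Y)]\le1+o(1).$$

For any $T>0$, (17) now implies
$$\mathbb E\min\{e^{h_a}/W,\ T\}\le1+2T\varepsilon_M+o(1).$$
Let $k$, $M$ and $T$ tend to infinity, in that order. Since $W\to p_Q/\varphi$ pointwise, we obtain $D_Q(a)\le1$ for every $a$.

Integrating against $G$ gives $\int p_G^2/p_Q\le1$. Equality in Cauchy–Schwarz forces $p_Q=p_G$, and characteristic functions give $Q=G$. The law (18) is then the law of $(Y,\Theta)$. ∎

### C.4 Proof of Theorem 4.3

Take $r=1$. It suffices to show that a limit point $Q$ in Theorem 4.2 equals $G$.

We use Laguerre's rule of signs (see Karlin, 1968). If a nonzero signed measure on $\mathbb R$ has at most $j$ sign changes and an everywhere finite Laplace transform, then that transform has at most $j$ real zeros, counted with multiplicity.

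Suppose $Q\ne G$, and let $j=\min\{|\operatorname{supp}Q|,3\}$. If $j=1$, then (19) gives $\operatorname{Var}Y\le1$, which is false. So $j\in\{2,3\}$.

Put $W_Q=p_Q/\varphi$, $W_G=p_G/\varphi$ and $\Omega=W_G'W_Q-W_GW_Q'$. Since $Q\ne G$, the function $\Omega$ is not identically zero. Because $(\partial-\theta_1)(\partial-\theta_2)W_G=0$,
$$\big(e^{-(\theta_1+\theta_2)y}\Omega\big)'=-e^{-(\theta_1+\theta_2)y}\,W_G(y)\int(a-\theta_1)(a-\theta_2)e^{ay-a^2/2}\,Q(da).$$
The signed measure in this integral either vanishes or has at most $j-1$ sign changes. By Laguerre's rule and Rolle's theorem, $\Omega$ has at most $j$ zeros.

Now $D_Q'=\varphi*(\Omega/W_Q^2)$, which is a positive function times a Laplace transform. A second application of the rule shows that $D_Q'$ has at most $j$ zeros, counted with multiplicity.

By (1), however, $D_Q'$ has $j\ge2$ distinct zeros at which $D_Q''\le0$. Either one of them is multiple, or there is another zero between two of them. In both cases there are at least $j+1$ zeros, a contradiction. ∎

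## D Proofs of Section 5

### D.1 Proof of Theorem 5.1

**Upper bound on $\mathbb EU$.** By continuity, assume that the centers are distinct. Let $|y|\le L^{1/4}$. At almost every regular point with $u\ge u_k-\sqrt L$,
$$\partial_u\log F=\sum_i\frac{\pi_i}F\le\sum_i\frac{\pi_i}Fe^{-b_i\cdot m}\le(1+o(1))\,W(y)e^{-(u-u_k)}.$$
The first inequality uses $e^{-x}\ge1-x$ and (8). The second uses (9).

Put $W_\varepsilon=W+\varepsilon$. Integrating from $u$ to infinity gives, at these points,
$$F(y,u)\ge\exp\big(-(1+o(1))W_\varepsilon(y)e^{-(u-u_k)}\big).$$
The right side exceeds $e^{-\sqrt L}$ whenever $u\ge u_k+\log W_\varepsilon(y)-\log(\sqrt L/2)$. Since $F$ is continuous and nondecreasing there, all such $u$ are regular and satisfy the bound.

Given $Y=y$, the variable $U$ is therefore stochastically dominated by
$$u_k+\log W_\varepsilon(y)+o(1)+\max\{\Gamma,-\log(\sqrt L/2)\},$$
where $\Gamma$ is standard Gumbel and $\mathbb E\Gamma=\gamma_E$.

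For $|y|>L^{1/4}$, use $\mathbb E[U\mid Y=y]\le\log\sum_i\mathbb E[e^{s_i}\mid Y=y]\le L+|y|^2/2$. These values of $y$ contribute $o(1)$. Hence
$$\mathbb EU\le u_k+\gamma_E+\mathbb E\log W_\varepsilon(Y)+o(1).\tag{20}$$

**A matching construction.** Give $(w_\alpha+o(1))k$ centers the signal part $\theta_\alpha$, and set $b_i=\sqrt{2L}\,e_i$ for unit vectors $e_i$.

First suppose that the $e_i$ are orthonormal. Normalized maxima of independent Gaussians converge to the Gumbel law together with their moments (Pickands, 1968). The best score in group $\alpha$ is thus
$$u_k+\log w_\alpha+h_{\theta_\alpha}(Y)+\Gamma_{\alpha,k}.$$
The $\Gamma_{\alpha,k}$ are independent of each other and of $Y$, and converge to standard Gumbel variables in Wasserstein-1 distance. Since $\mathbb E\max_\alpha(t_\alpha+\Gamma_\alpha)=\gamma_E+\log\sum_\alpha e^{t_\alpha}$ for independent standard Gumbel variables,
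$$\mathbb EU=u_k+\gamma_E+\mathrm{KL}(p_G\|\varphi)+o(1).\tag{21}$$

If only $d/L^3\to\infty$, a union bound for random unit vectors gives $e_i$ with $|e_i\cdot e_j|\le C\sqrt{L/d}=o(1/L)$ for $i\ne j$. The Sudakov–Fernique inequality states that, among Gaussian vectors with the same mean vector, larger increment variances give a larger expected maximum. Compare with orthonormal noise scaled by $1-o(1/L)$. This scaling changes the expected maximum by $o(1)$, so (21) remains valid as a lower bound.

**Conclusion.** By Jensen's inequality, $\mathbb E\log W_\varepsilon\le\mathrm{KL}(p_G\|\varphi)+\log(1+\varepsilon)$. Since $\varepsilon$ is arbitrary, (20) and (21) give the formula for $\min f$. Subtracting gives (2).

If $f(\mathbf c)-\min f\to0$, then (2) implies
$$\limsup\mathrm{KL}\Big(p_G\,\Big\|\,\frac{p_{Q_{\mathbf c}}+\varepsilon\varphi}{1+\varepsilon}\Big)\le\log(1+\varepsilon).$$
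Pinsker's inequality and $\varepsilon\to0$ give $\|p_{Q_{\mathbf c}}-p_G\|_1\to0$. The characteristic functions of $Q_{\mathbf c}$ therefore converge pointwise to that of $G$. ∎

### D.2 Proof of Theorem 5.2

Biau, Devroye and Lugosi (2008) proved that, for data in a ball of radius $B$ about the origin, an empirical $k$-means minimizer has expected excess cost at most $12kB^2/\sqrt n$.

Choose $B^2=C(d+\log n)$ so that $\mathbb P(|X|>B)\le n^{-3}$. Let $f_B$ be the cost for $X$ conditioned on $|X|\le B$. Samples from the two laws can be coupled to agree with probability at least $1-n^{-2}$, and the empirical centers then lie in the ball.

For every configuration in the ball,
$$f(\mathbf c)\le f_B(\mathbf c)+\mathbb E[(|X|+B)^21\{|X|>B\}]=f_B(\mathbf c)+o(1).$$
Also $\min f_B\le\min f/(1-n^{-3})=\min f+o(1)$.

Since $n\ge(kd)^3$, we have $kB^2/\sqrt n\to0$. Hence $f(\hat{\mathbf c})-\min f\to0$ in probability, and Theorem 5.1 applies. ∎
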